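# Additive Feature Extraction for Multiclass Problems: Approximation and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised feature extraction based on independent component analysis (ICA) looks for features that equal a code of the class label plus noise independent of the label. We ask which classification problems can be put in this form without losing class information, when arbitrary codes and nonlinear, randomized features are allowed. The class distributions are assumed mutually absolutely continuous. For two classes, a known construction always succeeds. For any number of classes, we construct lossless features that equal the code plus log-concave noise with probability at least $e^{-D}$, where $D$ is the divergence, assumed finite, of a common reference distribution from the class distribution. A three-class example shows that the failure probability has the optimal order for small $D$. For finite tables of positive probabilities, we characterize the problems that can be approximated arbitrarily well. We then prove that both this property and exact representability are undecidable for three classes with rational probabilities. Thus no algorithm can tell whether a three-input channel is equivalent to an additive noise channel, either over Euclidean spaces or over finite abelian groups.

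**Keywords**

Feature extraction, ICA, additive noise, moment measures, undecidability.

## I. Introduction

In supervised learning, the observed attributes are often replaced by *features* that keep the information about the class and depend on it in a simple way. The simplest dependence is a shift: each class has a code vector, and the features equal this code plus noise whose distribution is the same in every class. Linear discriminant analysis (LDA) is optimal for this model when the noise is Gaussian [1].

Kwak and Choi [2] combined the model with ICA. Their algorithm, ICA-FX, transforms the attributes so that the result, after subtraction of a multiple of the label, is independent of the label. It was designed for two classes, and they suggested that a suitable coding of the labels might extend it to more. The same additive structure is now imposed on nonlinear features, for example in models of biological perturbations [3], [4]. Theory for nonlinear models with labels, such as [4], [5], studies the uniqueness of a representation that is assumed to exist.

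We study whether it exists. Without labels, nonlinear ICA always has a solution for data with a density [6]. With labels, the question is whether a statistical experiment is equivalent, in Blackwell's sense [7], to a location experiment. Comparisons between given location experiments are classical [8], [9]. The closest existence result known to us is the canonical noise construction of Awan and Vadhan [10] for two hypotheses. We know of no general result for three or more.

In this paper, we show that every problem with finite divergences has lossless features that are additive except with a probability bounded by those divergences. The bound does not depend on the number of classes. We also show that the remaining error is unavoidable in general, and that deciding when it can be removed is as hard as the halting problem. This holds for three classes, whatever the coding scheme and the number of features.

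The positive result applies the moment measure theorem of Cordero-Erausquin and Klartag [11]. The negative result starts from the domino problem [12], [13]. Tilings have been used for undecidability results on marginals of stationary lattice fields [14], [15], and undecidability is also known for systems of conditional independence statements [16]. Our setting presents two further obstacles. A classification problem shows only ratios of weights at neighboring lattice sites, and its probabilities must be specified without knowing the frequencies of the tiles. For the second obstacle we borrow random masking and secret sharing from cryptography [17], [18].

Section II reviews ICA-FX and the two external theorems that we use. Section III states the results, Section IV works out examples, and Section V concludes. The theorems are proved in the Appendix.

## II. Review of ICA-FX, Moment Measures, and Tilings

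ICA-FX assumes that

$$x=As+bc, \tag{1}$$

where $c$ is a binary label and the sources $s_i$ are independent of each other and of $c$. It learns an invertible transformation $f=Wx$ and a vector $v$ such that the components of $u=f+vc$ are independent of each other and of $c$. Invertibility preserves the class information. Independence of $u$ and $c$ makes $f$ the output of an additive noise channel. These are the two requirements studied below.

A convex function $V:\mathbb R^M\to\mathbb R\cup\{+\infty\}$ is *essentially continuous* if it is lower semicontinuous and its discontinuity points have zero $(M-1)$-dimensional Hausdorff measure.

*Lemma 1: (Moment measures [11])* Let $g$ be an integrable random vector in $\mathbb R^M$ with mean zero, not supported in a hyperplane. There is an essentially continuous convex $V$ such that $e^{-V}$ is a probability density and $\nabla V(s)$ has the law of $g$ when $s$ has density $e^{-V}$.

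A *tile set* is a finite set of tiles, with lists of the pairs allowed as horizontal and as vertical neighbors. A *tiling* assigns a tile to every point of $\mathbb Z^2$ in accordance with these lists. "Periodic" will mean periodic in both coordinate directions.

*Lemma 2: (Domino problem [12], [13])* From a Turing machine one can compute a tile set that has a tiling if and only if the machine does not halt. The existence of a periodic tiling is also undecidable.

## III. Additive Features for Multiclass Problems

### A. Purpose

Let $c\in\{0,\dots,K-1\}$ have prior probabilities $\pi_c>0$. A *problem* $P$ consists of the laws $P_c$ of $x$ given $c$, on a standard Borel space. We always assume that these laws are mutually absolutely continuous. A problem is a *table* if $x$ takes finitely many values and all $P_c(x)$ are positive. Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, and $d_{TV}\in[0,1]$ is the total variation distance.

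A *feature* is a vector $f\in\mathbb R^M$ computed measurably from $x$ and independent random numbers. We write $Q_c$ for its law given $c$. It is *lossless* if $I(f;c)=I(x;c)$. It is *additive* if there are codes $b_c\in\mathbb R^M$ such that $f-b_c$ is independent of $c$. Define the *defect*

$$\delta(P)=\inf_{M,f,b}\big\{I(x;c)-I(f;c)+I(f-b_c;c)\big\}. \tag{2}$$

It lies between $0$ and $I(x;c)$. Any invertible extension of ICA-FX, linear or not, leaves at least $\delta(P)$ of mutual information between its residual and the label.

*Lemma 3: (Blackwell equivalence [7])* Suppose $P_c=\rho_cP_*$ and $Q_c=\rho'_cQ_*$ for probability laws $P_*$ and $Q_*$. If the vector $\rho$ under $P_*$ has the same law as $\rho'$ under $Q_*$, then $P$ has a lossless feature with class laws $Q_c$.

*Proof:* Draw $f$ from $Q_*$ conditioned on $\rho'(f)=\rho(x)$. Its law given $c$ is $Q_c$, and it determines the sufficient statistic $\rho(x)$. ■

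The next lemma is the construction of [10], written without the symmetry assumed there.

*Lemma 4: (Two classes)* Every two-class problem has a scalar lossless additive feature.

*Proof:* We may assume $P_0\ne P_1$. Let $U$ be the randomized upper-tail $p$-value of $dP_1/dP_0$ under $P_0$. It is sufficient, and it is uniform in class 0. Its distribution function $\beta$ in class 1 is a concave homeomorphism of $[0,1]$ with $\beta(t)>t$ on $(0,1)$.

Let $F$ increase linearly on $[0,1]$ from $1/2$ to $\beta(1/2)$, and extend it by $F(t+1)=\beta(F(t))$. Since $\beta$ has no interior fixed point, $F$ is a homeomorphism of $\mathbb R$ onto $(0,1)$. The feature $f=F^{-1}(U)$ has distribution function $F(t+c)$ in class $c$. Hence $f+c$ is independent of $c$. ■

### B. Construction for any number of classes

The idea is to find a noise density whose score has the same law as the centered log-likelihood vector of the data. Convexity then compares a shift of the noise with the required change of likelihood.

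*Theorem 1:*

(a) Let $P_*$ be a probability law equivalent to the $P_c$, with $D_c=D(P_*\|P_c)<\infty$ for all $c$. There are a lossless feature $f$ of dimension at most $K$, codes $b_c$, and a log-concave density $p$ such that the density $q_c$ of $f$ given $c$ satisfies

$$q_c(z)\ge e^{-D_c}\,p(z-b_c)\quad\text{almost everywhere.} \tag{3}$$

Consequently, $f$ can be coupled with noise $s\sim p$, independent of $c$, so that

$$\Pr(f=s+b_c\mid c)\ge e^{-D_c}. \tag{4}$$

(b) Suppose $x=(x_1,\dots,x_N)$, $N\ge1$, has conditionally independent attributes given $c$. Suppose that, for every $i$ and $c$, the log-density of $x_i$ given $c$ relative to the marginal law of $x_i$ takes values in an interval of length $\varepsilon$. Then there are a lossless feature and codes with

$$I(f-b_c;c)\le e^{\varepsilon}(e^{\varepsilon}-1)\sum_{i=1}^N I(x_i;c). \tag{5}$$

*Proof:* See Appendix I. ■

Ignoring the class differences altogether gives a failure probability of order $\sqrt{D_c}$, by Pinsker's inequality. In (4) it is at most $D_c$. For $N=1$, (5) says that the defect of a weak problem is an $O(\varepsilon)$ fraction of its information, uniformly in $K$.

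The following obstruction is a quantitative form of the Choquet–Deny argument [19]. Section IV-A uses it to show that the order in (4) is optimal.

*Theorem 2:* Let $K=3$ and $P_0=(P_1+P_2)/2$. Suppose $f$ is a feature, $s$ is independent of $c$, and $\Pr(f\ne s+b_c\mid c)\le\eta$ for all $c$. Then

$$d_{TV}(Q_1,Q_2)\le8\sqrt\eta. \tag{6}$$

In particular, every additive feature of this problem is independent of the label.

*Proof:* See Appendix II. ■

### C. Problems with zero defect

#### C.1 A criterion

Put $d=K-1$ and $e_0=0$, and let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$. For a table, let $\rho_c(x)=P_c(x)/P_0(x)$. A *likelihood field* for $P$ is a random function $w:\mathbb Z^d\to(0,\infty)$ with $w(0)=1$ and the following two properties.

(i) The vector $(w(e_c))_c$ has the law of $\rho(x)$ under $P_0$.

(ii) With $T_zw=w(z+\cdot)/w(z)$, every $z$ and every nonnegative measurable $F$ satisfy

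$$E\{w(z)F(T_zw)\}=E\{F(w)\}. \tag{7}$$

Identity (7) expresses the translation invariance of an experiment [20]. A version of it is the time-change formula of extreme value theory [21]. It implies that $E\{w(z)\}=1$ and that, almost surely, every vector $(w(z+e_c))_c$ is proportional to a column $(P_c(x))_c$ of the table.

*Theorem 3:* A table has $\delta(P)=0$ if and only if it has a likelihood field. For rational tables, this holds if and only if every member of a computable sequence of linear programs is feasible.

*Proof:* See Appendix III. ■

#### C.2 Undecidability

For two classes the field is indexed by a line. For three it is indexed by a plane, and it can be forced to contain a tiling.

*Theorem 4:* Given a tile set and a rational $\varepsilon>0$, one can compute rational three-class tables $P$ and $P'$, with all likelihood ratios between classes at most $1+\varepsilon$, such that the following hold.

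(a) If a tiling exists, $P$ has a lossless additive feature. It can be chosen scalar, with codes $0,1,\sqrt2$ and discrete noise. It can also be chosen two-dimensional, with codes $0,e_1,e_2$ and noise having a density.

(b) If no tiling exists, then $\delta(P)>0$.

(c) $P'$ has a lossless additive feature with values in some finite abelian group if and only if a periodic tiling exists.

*Proof:* See Appendix IV. ■

By Lemma 2, no algorithm decides whether a rational three-class table has a lossless additive feature, or whether it has zero defect. Since (a) needs one feature and (b) allows any number, this is true both for unrestricted $M$ and for every fixed $M\ge1$. By Theorem 3, a positive defect always has a finite certificate. The property $\delta(P)>0$ is therefore exactly as hard as the halting problem.

Part (c) gives undecidability for channels with modular addition. It also shows that the order of the smallest suitable group, when one exists, has no computable bound in terms of the table. Indeed, for each fixed group the question is a decidable system of linear equations and inequalities, once the codes are enumerated.

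## IV. Examples

### A. Simple problem

Let $x=\pm1$ and $0<t<1$, and put

$$P_0(x)=\tfrac12,\qquad P_1(x)=\tfrac12(1+tx),\qquad P_2(x)=\tfrac12(1-tx).$$

With $P_*=P_0$, the feature of Theorem 1 is, up to scale, $x$ times an independent unit exponential variable. The noise is Laplacian, and the codes are $0$ and $\pm\operatorname{artanh}t$. By (4), the failure probability is at most $1-\sqrt{1-t^2}\le t^2$.

Every lossless feature is sufficient, so it has $d_{TV}(Q_1,Q_2)=t$. By Theorem 2, its failure probability is at least $t^2/64$ in some class. Since $D_1=D_2\sim t^2/2$ as $t\to0$, the failure probability in (4) is optimal up to a constant factor.

### B. Gaussian classes

Let $P_c=N(m_c,I)$ and $P_*=N(0,I)$. The centered log-likelihood vector is $(m_c^Tx)_c$, and the function $V$ of Lemma 1 is quadratic. The feature constructed in Appendix I is then linear in $x$ and exactly additive. If the means are centered, it spans the LDA subspace. Theorem 1 can thus be viewed as a nonlinear extension of LDA.

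### C. Typical tables

Almost every three-class table with a given number $m\ge2$ of columns has positive defect. Suppose that a likelihood field exists, and let $x,x',x''$ be its columns at $0,e_1,e_2$. Computing $w(e_1+e_2)$ in two ways gives

$$\rho_1(x)\rho_2(x')=\rho_2(x)\rho_1(x'').$$

Unless $x=x'=x''$, this is a nontrivial algebraic condition on the table. For almost every table it therefore forces $w(2e_1)=w(e_1)^2$. Both $w(e_1)$ and $w(2e_1)$ have mean one, so $w(e_1)=1$. This means $P_1=P_0$, which again holds only on a null set of tables.

## V. Conclusions

Once nonlinear features are allowed, the additive structure behind ICA-FX places no restriction on a two-class problem. With more classes, it can still be achieved without loss of information, up to a failure probability bounded by the divergences $D_c$. Exact additivity fails for almost every three-class table, and no algorithm recognizes the tables for which it holds. No coding of the labels removes this difference between two classes and three.

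These results concern exactly known distributions and say nothing about learning the features from samples. Theorem 1 does not make the noise components mutually independent, and its bound is weak for well-separated classes. The best approximation in that regime remains open. The tables of Theorem 4 have an unbounded number of columns, and we do not know whether a fixed number suffices for undecidability.

## Appendix

### I. Proof of Theorem 1

**(a)** Put $g_c=\log(dP_c/dP_*)+D_c$. Under $P_*$, the vector $g\in\mathbb R^K$ is integrable and centered. Let $H$ be the linear span of its support. If $H=\{0\}$, all classes have the same law and the claim is trivial.

Otherwise, apply Lemma 1 in $H$ and put $p=e^{-V}$. Let $b_c$ be the orthogonal projection onto $H$ of the $c$th coordinate vector. Under $p$, the vector $(b_c^T\nabla V)_c$ has the law of $g$. By Lemma 3, there is a lossless feature with densities

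$$q_c(z)=\exp\{-V(z)+b_c^T\nabla V(z)-D_c\} \tag{8}$$

on the interior $\Omega$ of $\{V<\infty\}$. Convexity gives $V(z-b_c)\ge V(z)-b_c^T\nabla V(z)$, which proves (3) almost everywhere on $\Omega$.

To prove (3) outside $\Omega$, it suffices to show that $\Omega+b_c\subset\Omega$. Suppose not. By convexity, every line parallel to $b_c$ that meets $\Omega$ then leaves it in the direction $b_c$. By essential continuity, on almost every such line the function $v(t)=V(z+tb_c)$ tends to infinity at the exit point.

For large integers $k$, let $l_k$ be the length of the interval on which $v$ rises from $k$ to $k+1$. These lengths are nonincreasing and summable, so $kl_k\to0$. By Jensen's inequality, the integral of $e^{v'-v}$ over the $k$th interval is at least

$$l_k\exp(1/l_k-k-1),$$

which tends to infinity. Fubini's theorem gives $\int q_c=\infty$, a contradiction. This proves (3).

By (3), $Q_c$ and the law of $s+b_c$ have common mass at least $e^{-D_c}$. A maximal coupling within each class gives (4).

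**(b)** First let $N=1$, and take for $P_*$ the marginal law of $x$. Now $b_c^T\nabla V$ lies almost everywhere in an interval of length $\varepsilon$. Thus, on almost every line parallel to $b_c$, $V$ cannot tend to infinity at a finite point. It follows that $\Omega\pm b_c=\Omega$ and that, for almost every $z\in\Omega$,

$$0\le V(z-b_c)-V(z)+b_c^T\nabla V(z)=\int_0^1b_c^T[\nabla V(z)-\nabla V(z-tb_c)]\,dt\le\varepsilon .$$

Hence $R=q_c/p(\cdot-b_c)$ lies in $[e^{-D_c},e^\varepsilon]$, and it has mean one under $p(\cdot-b_c)$. Taking the mean of $(e^\varepsilon-R)(R-e^{-D_c})\ge0$ gives

$$D\big(q_c\,\|\,p(\cdot-b_c)\big)\le\operatorname{Var}R\le(e^\varepsilon-1)(1-e^{-D_c})\le(e^\varepsilon-1)D_c. \tag{9}$$

The density $dP_c/dP_*$ has mean one, so it is at least $e^{-\varepsilon}$. Comparing second derivatives shows that

$$t-1-\log t\le e^\varepsilon(t\log t-t+1)\qquad\text{for }t\ge e^{-\varepsilon}.$$

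Therefore $D_c\le e^\varepsilon D(P_c\|P_*)$. The mutual information $I(f-b_c;c)$ is at most the $\pi$-average of the left side of (9), and $\sum_c\pi_cD(P_c\|P_*)=I(x;c)$. This proves (5) for $N=1$.

For general $N$, construct a feature from each attribute with independent random numbers, and concatenate the features and the codes. The result determines the likelihood vector of every attribute, so it is lossless. The divergences in (9) add over the attributes, which gives (5). ■

### II. Proof of Theorem 2

We may take $b_0=0$ and $0<\eta\le1$; the case $\eta=0$ follows by a limit. Let $\nu$ be the law of $s$. Let $S$ and $T$ translate measures by $b_1$ and $b_2$, and put $A=(S+T)/2$. We use the variation norm $\|\cdot\|$, in which a probability measure has norm one.

Since $Q_0=(Q_1+Q_2)/2$, we have $\|\nu-A\nu\|\le4\eta$. The operators $S$ and $T$ commute. The binomial theorem and the unimodality of binomial coefficients therefore give the operator bound

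$$\|(S-T)A^k\|\le2^{1-k}\max_j\binom kj\le\frac2{\sqrt{k+1}} .$$

Applying $S-T$ to the identity $\nu=A^n\nu+\sum_{k<n}A^k(\nu-A\nu)$, we obtain

$$\|S\nu-T\nu\|\le\frac2{\sqrt{n+1}}+16\eta\sqrt n .$$

For $n=\lfloor1/(8\eta)\rfloor$ this is at most $4\sqrt{8\eta}$. Hence $d_{TV}(Q_1,Q_2)\le2\sqrt{8\eta}+2\eta\le8\sqrt\eta$. ■

### III. Proof of Theorem 3

**(Sufficiency)** Let $w$ be a likelihood field with law $\mathbb P$, and let $B=\{1,\dots,L\}^d$. Give the pair $f=(w,y)$ the class laws

$$Q_c(dw,y)=|B|^{-1}\,1_B(y)\,w(y+e_c)\,\mathbb P(dw).$$

By (i) and (ii), the ratio vector $(w(y+e_c)/w(y))_c$ under $Q_0$ has the law of $\rho(x)$ under $P_0$. By Lemma 3, $f$ is a lossless feature, once $w$ is encoded as a real number by a Borel injection.

Choose the codes so that the residual is $(w,y')$ with $y'=y+e_c$. Given $y'$, the law of $w$ does not depend on $c$. Given $c$, the point $y'$ is uniform on $B+e_c$. Thus the residual has information $I(y';c)$, which tends to zero as $L\to\infty$.

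**(Necessity)** Take a sequence of features and codes along which the expression in (2) tends to zero, with $b_0=0$. All limits below refer to this sequence. Let $\nu$ be the unconditional law of $f-b_c$. For $z\in\mathbb Z^d$, let $\nu_z$ be its translate by $\sum_cz_cb_c$, and let $p_z$ be the density of $\nu_z$ relative to a common dominating measure. Pinsker's inequality gives $d_{TV}(Q_c,\nu_{e_c})\to0$. Also,

$$I(x;c)-I(f;c)=E\,D\big(\Pr(\cdot\mid x)\,\|\,\Pr(\cdot\mid f)\big)\to0 .$$

The posterior probabilities given $x$ are bounded below. These two facts therefore imply that, for every $c'$, the vector $(p_{e_c}/p_0)_c$ under $\nu_{e_{c'}}$ converges in law to $\rho(x)$ under $P_{c'}$.

Fix $C$ larger than every likelihood ratio of the table. Let $G_z$ be the event that the $K$ numbers $p_{z+e_c}$ are positive and have ratios at most $C$. By translation invariance, $\nu_{z+e_c}(G_z)\to1$ for all $z$ and $c$. Hence

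$$\nu_{z+e_c}(A)\le C\,\nu_{z+e_{c'}}(A)+o(1)$$

uniformly in the event $A$. Chaining these inequalities gives $\nu_y(G_z)\to1$ for all $y$ and $z$. With $|z|=\sum_c|z_c|$, it follows that

$$C^{-|z|}\le p_z/p_0\le C^{|z|} \tag{10}$$

with probability tending to one under every $\nu_y$.

Regard $\tilde w=(p_z/p_0)_z$, under $\nu_0$, as a random element of the compact space $[0,\infty]^{\mathbb Z^d}$. Let $w$ be a subsequential limit in law. It is positive and finite by (10), and it satisfies (i).

Let $F$ be continuous on this compact space. Let $\chi:(0,\infty)\to[0,1]$ be continuous, compactly supported, and equal to one on $[C^{-|z|},C^{|z|}]$. Translation invariance and (10) give

$$E\{F(\tilde w)\}=\int F(p_{z+\cdot}/p_z)\,d\nu_z=E\{\tilde w(z)\chi(\tilde w(z))F(T_z\tilde w)\}+o(1).$$

The last integrand is bounded and continuous. Passing to the limit proves (7) for continuous $F$, and hence in general.

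**(Linear programs)** For $L\ge1$, consider the functions on $\{-L,\dots,L\}^d$ with $w(0)=1$ for which every ratio $w(z+e_c)/w(z)$ is a value of $\rho_c$. They form a finite computable set. Ask for a probability vector on this set that satisfies (i), and that satisfies (7) for $z=e_1,\dots,e_d$ and all $F$ depending only on $\{-L+1,\dots,L-1\}^d$. This is a rational linear program.

A likelihood field solves all these programs. Conversely, if all are feasible, a diagonal argument gives a field satisfying (i), and (7) for the unit vectors. Since $w(z+y)=w(z)(T_zw)(y)$, the points $z$ for which (7) holds form a group. Thus (7) holds for all $z$. ■

### IV. Proof of Theorem 4

Call $(z,z+e_1,z+e_2)$ the *triangle* at $z\in\mathbb Z^2$. We first encode tilings so that the law seen on a triangle does not depend on the tiling.

*Lemma 5:* From a tile set one can compute an integer $n\ge2$, a finite alphabet $\Sigma$, a map $\mathrm{pos}:\Sigma\to\mathbb Z_n^2$, and a rational probability law $\mu$ on $\Sigma^3$ with the following properties.

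1. Every $\tau=(\tau_0,\tau_1,\tau_2)$ in the support of $\mu$ has $\mathrm{pos}\,\tau_c=\mathrm{pos}\,\tau_0+e_c$. The three marginals of $\mu$ are equal.
2. If a tiling exists, there is a random configuration $\sigma:\mathbb Z^2\to\Sigma$ in which every triangle has law $\mu$. If a periodic tiling exists, $\sigma$ can be chosen uniformly from a finite list of periodic configurations.
3. If some configuration has all its triangles in the support of $\mu$, then a tiling exists. If that configuration is periodic, a periodic tiling exists.

*Proof:* **(Step 1: linear conditions)** Number the tiles $0,\dots,m-1$, and take a prime $q>m^2$. For a function $\xi=(\alpha,\zeta):\mathbb Z^2\to\mathbb F_q^2$, impose at every $g\in\mathbb Z^2$, for $i=1,2$, the conditions

$$\begin{aligned}
\zeta(g)&\ne0,\\
\zeta(g+e_i)-\lambda\zeta(g)&\ne0&&\text{for }\lambda\ne1,\\
\alpha(g)-\lambda\zeta(g)&\ne0&&\text{for }\lambda\notin\{0,\dots,m-1\},\\
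\alpha(g)+m\alpha(g+e_i)-(t+mt')\zeta(g)&\ne0&&\text{for }(t,t')\text{ forbidden in direction }e_i .
\end{aligned}$$

They hold exactly when $\zeta$ is a nonzero constant and $\alpha/\zeta$ is a tiling. Write them as

$$\Phi_l[\xi](g)\ne0,\qquad l=1,\dots,R, \tag{11}$$

where each $\Phi_l$ is a nonzero linear form in $\xi(g),\xi(g+e_1),\xi(g+e_2)$.

**(Step 2: encoding)** Put $n=2R+8$. For $j=1,2,3$ and $l=1,\dots,R$, define the *share wires* and *check wires*

$$\begin{aligned}
\mathsf S(g,j)&=\{z\in ng+\{-n,\dots,n-1\}^2:\ z_1\equiv2j\ \text{ or }\ z_2\equiv2j \pmod n\},\\
\mathsf C(g,l)&=ng+\{2l+6\}\times\{2,\dots,6\}.
\end{aligned}$$

Each wire is connected by horizontal and vertical steps. The site $ng+(2l+6,2j)$ of $\mathsf C(g,l)$ also lies on $\mathsf S(g,j)$, $\mathsf S(g+e_1,j)$, and $\mathsf S(g+e_2,j)$.

Given any $\xi$, choose $\omega$ uniformly in $\mathbb F_q\setminus\{0\}$. Independently, choose fields $\xi_1,\xi_2$ with independent uniform values in $\mathbb F_q^2$, and put

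$$\xi_3=\omega\xi-\xi_1-\xi_2 .$$

Any two of these three fields are independent uniform fields, jointly independent of $\omega$. Let $\mathsf S(g,j)$ carry the value $\xi_j(g)$, and let $\mathsf C(g,l)$ carry the triple $(\Phi_l[\xi_j](g))_{j=1,2,3}$.

The symbol at $z$ records its position $z\bmod n$ and the values of all wires through $z$. The wires are indexed relative to $\lfloor z/n\rfloor$, so the alphabet is finite.

**(Step 3: the law on a triangle)** A triangle meets exactly one even row and one even column. Consider a triangle, or a single site of it.

If it meets no check wire, it meets share wires of at most two indices $j$. Its symbols then have a law that does not depend on $\xi$.

If it meets $\mathsf C(g,l)$, it meets no other check wire, and it meets share wires of at most one index $j$. Its symbols are then determined by $\xi_j$, one other field $\xi_{j'}$, and the sum $\omega\Phi_l[\xi](g)$ of the triple. Provided that $\Phi_l[\xi](g)\ne0$, this sum is uniform on the nonzero elements and independent of the two fields. Again the law does not depend on $\xi$.

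Define $\mu$ by choosing $z$ uniformly modulo $n$ and using this law for the triangle at $z$. At most one condition of (11) is involved at each $z$, and a single condition can always be satisfied. Thus $\mu$ is computable whether or not a tiling exists. The law at a single site depends only on its position, so the three marginals agree. This proves property 1.

**(Step 4: equivalence with tiling)** Given a tiling, encode the corresponding solution of (11), and shift the configuration by a uniform element of $\{0,\dots,n-1\}^2$. Every triangle then has law $\mu$.

If the tiling is periodic, take a common period $h\ge3$ and choose $\xi_1,\xi_2$ uniformly among $h$-periodic fields. A triangle involves only indices $g$ in a $3\times3$ square, so its law is unchanged. This proves property 2.

Conversely, suppose all triangles of a configuration are in the support of $\mu$. After a translation, the symbol at $z$ has position $z\bmod n$. Horizontal and vertical neighbors lie in a common triangle, so each wire has a well-defined value. Let $\xi_j(g)$ be the value of $\mathsf S(g,j)$.

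The symbols at the sites $ng+(2l+6,2j)$ show that the entries of $\mathsf C(g,l)$ are $\Phi_l[\xi_j](g)$ and that their sum is nonzero. Hence $\xi_1+\xi_2+\xi_3$ solves (11). This solution is periodic if the configuration is. This proves property 3. ■

**(The tables)** Choose a rational $a>1$ with $a^{3n^2}\le1+\varepsilon$, and number the positions $1,\dots,n^2$. Assign distinct primes $\theta(\sigma)$ to the symbols $\sigma\in\Sigma$, so that symbols with position number $k$ receive primes in

$$[Ya^{3k},\,Ya^{3k+1}]. \tag{12}$$

Here $Y$ is an integer larger than the numerator of $a$. By the prime number theorem every sufficiently large $Y$ works, so such an assignment can be found by search.

Put $r_0=1$. Let $r_1,r_2$ be independent, each equal to $a$ with probability $1/(a+1)$ and to $1/a$ otherwise. Call the law of this vector $\gamma$; each $r_c$ has mean one. For $\tau$ in the support of $\mu$, define

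$$P_c(\tau,r)=\frac{\mu(\tau)\gamma(r)\,\theta(\tau_c)\,r_c}{Z},\qquad P'_c(\tau)=\frac{\mu(\tau)\,\theta(\tau_c)}{Z}, \tag{13}$$

where $Z=\sum_\tau\mu(\tau)\theta(\tau_0)$. These are probability laws because the marginals of $\mu$ agree. All likelihood ratios between classes are at most $a^{3n^2}$.

**(Proof of (a))** Let $\kappa$ be the probability law on $\mathbb Z^2$ proportional to $a^{-|y_1|-|y_2|}$. Under $\kappa$, the vector with entries $r_c(y)=\kappa(y+e_c)/\kappa(y)$ has law $\gamma$. Draw $y\sim\kappa$ independently of the configuration $\sigma$ of Lemma 5, and let $\tau$ be the triangle of $\sigma$ at $y$. Then $(\tau,r(y))$ has law $\mu\otimes\gamma$.

The conditional law of this pair given $\sigma$ is a random point of a finite-dimensional simplex. Its mean is a convex combination of finitely many of its values. We may therefore replace $\sigma$ by configurations $\sigma^1,\dots,\sigma^k$ with weights $\lambda_1,\dots,\lambda_k$, keeping the law $\mu\otimes\gamma$. Put

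$$Q_c(y,i)=\lambda_i\,\kappa(y+e_c)\,\theta(\sigma^i(y+e_c))/Z. \tag{14}$$

Apply Lemma 3 with $P_*=\mu\otimes\gamma$ and $Q_*(y,i)=\lambda_i\kappa(y)$. It shows that $(y,i)$ is a lossless feature of $P$. By (14), the pair $(y+e_c,i)$ is independent of $c$.

The scalar $f=\sqrt3\,i-y_1-\sqrt2\,y_2$ determines $(y,i)$ and is additive with codes $0,1,\sqrt2$. Alternatively, let $U_i$ be uniform on the $i$th of $k$ disjoint squares in $(0,1)^2$. Then $f=U_i-y$ is lossless and additive with codes $e_c$, and its noise has a density.

**(Rigidity)** For (b) and (c) we need the following fact. Let $w:\mathbb Z^2\to(0,\infty)$ have every triangle proportional to a column of $P$, or every triangle proportional to a column of $P'$. Let $\tau(z)$ be the symbol triple of the column at $z$. It is determined by $w$, by unique factorization. We claim that either $z\mapsto\tau_0(z)$ is a configuration whose triangles are the $\tau(z)$, or

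$$w(je_1)+w(-je_1)\ge a^j\,w(0)\qquad\text{for all }j\ge1. \tag{15}$$

Write $\tau,\tau',\tau''$ for the triples at $z,z+e_1,z+e_2$. Multiply the ratios of $w$ around the three sites $z+e_1$, $z+e_2$, $z+e_1+e_2$. The product is one, so

$$\theta(\tau_2)\,\theta(\tau'_0)\,\theta(\tau''_1)=a^t\,\theta(\tau_1)\,\theta(\tau'_2)\,\theta(\tau''_0)$$

for some integer $t$. The primes $\theta$ divide neither the numerator nor the denominator of $a$. Thus the three symbols on the left are a permutation of those on the right. Two entries of one triple cannot be matched, because their positions differ. Only two matchings remain.

(Case 1) $\tau'_0=\tau_1$, $\ \tau''_0=\tau_2$, and $\tau''_1=\tau'_2$.

(Case 2) $\tau'_2=\tau_2$, $\ \tau''_1=\tau_1$, and $\tau''_0=\tau'_0$.

Put $\phi(z)=\mathrm{pos}\,\tau_0(z)$. Let $\chi(z)=1$ in Case 1 and $\chi(z)=0$ in Case 2. In both cases $\phi(z+e_i)=\phi(z)+\chi(z)e_i$ for $i=1,2$. Computing $\phi(z+e_1+e_2)$ along the two paths gives

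$$\chi(z)e_1+\chi(z+e_1)e_2=\chi(z)e_2+\chi(z+e_2)e_1\quad\text{in }\mathbb Z_n^2 .$$

Hence $\chi$ is constant.

If $\chi=1$, Case 1 holds everywhere, which is the first alternative. If $\chi=0$, the positions of $\tau_0(z)$ and $\tau_1(z)$ do not depend on $z$. By (12), $\theta(\tau_1(z))/\theta(\tau_0(z))$ is then always at least $a^2$ or always at most $a^{-2}$. So $w(z+e_1)/w(z)$ is always at least $a$ or always at most $1/a$. This gives (15) and proves the claim.

**(Proof of (b))** Suppose that no tiling exists and that $\delta(P)=0$. Theorem 3 provides a likelihood field $w$. Lemma 5 excludes the first alternative of the claim, so (15) holds almost surely. Taking expectations gives $2\ge a^j$ for all $j$, a contradiction.

**(Proof of (c))** Suppose that a periodic tiling exists. Take the list $\sigma^1,\dots,\sigma^k$ of Lemma 5, with common period $h$. On the group $G=\mathbb Z_h^2\times\mathbb Z_k$, put

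$$Q_c(y,i)=\frac{\theta(\sigma^i(y+e_c))}{|G|\,Z}.$$

These laws are translates of one another. By Lemma 3, with $P_*=\mu$ and $Q_*$ uniform, they are the class laws of a lossless feature of $P'$.

Conversely, let $P'$ have a lossless additive feature in a finite abelian group, with noise law $\nu$ and $b_0=0$. Choose $y$ with $\nu(y)>0$, and put

$$w(z)=\nu(y-z_1b_1-z_2b_2).$$

Each triangle of $w$ is the likelihood vector of a value of the feature. Since the feature is lossless, this vector is either zero or a positive multiple of a column of $P'$. Positivity therefore spreads from $w(0)$ to the whole lattice.

The function $w$ is periodic, so (15) fails. By the claim, $z\mapsto\tau_0(z)$ is a periodic configuration with all its triangles in the support of $\mu$. Lemma 5 then gives a periodic tiling. ■
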